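# A Short Proof of the Asymptotic Optimality of the Approximate Bayesian Classification Rule

Claude

*Autonomous unpublished manuscript*

***Abstract*—Merhav and Ephraim showed that their approximate Bayesian rule for classifying parametric sources from training data has the error exponent of the Bayesian rule, when the prior lies on a finite grid and its smallest mass decays subexponentially. A shorter proof of this theorem is given under the same assumptions. The rule is identified as a joint maximum likelihood estimator, so that the posterior probability of its decision cannot be exponentially small. The theorem then follows by comparing the two rules at each test sequence. No approximation of the predictive densities and no auxiliary cost function is needed.**

## I. Introduction

WHEN information sources are known only through training sequences, the best classifier averages the likelihood over a prior on the source parameters [2]. Merhav and Ephraim [1] proposed maximizing instead of averaging, and proved that for suitable discrete priors this does not affect the error exponent. This note gives a simpler proof of their theorem.

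The model is that of [1]. There is a fixed number $M$ of sources, whose parameters $\boldsymbol{\lambda}=(\lambda_1,\cdots,\lambda_M)$ are independent and identically distributed (i.i.d.) in a set $\Lambda$. The index $m$ of the active source is uniform on $\{1,\cdots,M\}$ and independent of $\boldsymbol{\lambda}$, and $H_i$ is the event $m=i$. We observe training sequences $Y=(y_1,\cdots,y_M)$, one from each source, and a test sequence $x$ of length $n$ from the active source. Their joint likelihood is

$$p(x,Y|\boldsymbol{\lambda},H_i)=p(x|\lambda_i,H_i)\prod_{k=1}^{M}p(y_k|\lambda_k). \tag{1.1}$$

For a finite alphabet, densities are read as probabilities and integrals over $x$ as sums.

A decision rule $\Omega$ assigns an index to each $(x,Y)$. If this index is $i$, the rule errs with posterior probability $P_\Omega(e|x,Y)\triangleq 1-p(H_i|x,Y)$. Its error probability given the training data is

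$$P_\Omega(e|Y)=\int P_\Omega(e|x,Y)\,p(x|Y)\,dx. \tag{1.2}$$

This is the quantity in [1, eq. (1.1)], since $m$ is independent of $Y$ and hence $p(H_i|x,Y)p(x|Y)=M^{-1}p(x|Y,H_i)$. The Bayesian rule $\Omega^*$ minimizes (1.2) by choosing an index of largest posterior probability.

The rule $\Omega^*$ was studied for speech recognition by Nádas [2]. Tests based on training data were analyzed in the Neyman–Pearson setting by Ziv [3] and Gutman [4]. The Bayesian error probability was evaluated for Markov sources by Merhav and Ziv [5], and for smooth i.i.d. families by Saito and Matsushima [6]. For general sources, the simplest earlier proof known to us of the theorem considered here is the original one [1]. It shows that each statistic of the approximate Bayesian (AB) rule is close, from above and from below, to the corresponding predictive density $p(x|Y,H_i)$. We show instead that *the index chosen by the AB rule is never very improbable*. A rule that departs from this index therefore incurs an appreciable risk of error each time it does so.

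The ingredients are classical. Classification by maximizing the joint likelihood of the test and training data appears, for normal populations, in Anderson [7, ch. 6]. The fact that a maximum likelihood (ML) estimate maximizes the ratio of posterior to prior probability is basic to relative belief inference [8]. Comparing a rule with the Bayesian rule at the points where they disagree is standard for plug-in classifiers [9, Theorem 2.2]. The contribution here is only their combination into a shorter proof, and none of these references is needed to check it.

Section II contains the theorem and its proof. Section III compares the proof with that of [1], recovers the finite-length bound of [1], and extends the theorem to dependent priors. Section IV concludes.

## II. Asymptotic Optimality of the AB Rule

We use the two hypotheses of [1, Theorem 1], with their original labels.

A3) Each $\lambda_i$ takes values in a finite grid $\Lambda_n\subset\Lambda$, with probabilities $\beta_n(\lambda)$, $\lambda\in\Lambda_n$.

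A4) There are positive numbers $\epsilon_n\to0$ such that $\beta_n(\lambda)\ge 2^{-\epsilon_n n}$ for all $\lambda\in\Lambda_n$.

All maxima over parameters are taken on the grid. The AB rule $\Omega'$ chooses an index $i$ that maximizes

$$\mu(x|y_i,H_i)\triangleq\frac{\max_{\lambda_i}\,[p(x|\lambda_i,H_i)\,p(y_i|\lambda_i)]}{\max_{\lambda_i}\,p(y_i|\lambda_i)}. \tag{2.1}$$

Both rules may break ties in any measurable way. The training data may vary arbitrarily with $n$, subject only to $p(Y)>0$, which is needed for (1.2) and (2.1) to be defined. Logarithms are to the base 2.

*Theorem 1 (Merhav and Ephraim [1]):* If A3 and A4 hold, then for every such $Y$

$$\lim_{n\to\infty}\left[\frac1n\log P_{\Omega'}(e|Y)-\frac1n\log P_{\Omega^*}(e|Y)\right]=0.$$

Thus, if either error probability has an exponential rate of decay, the other has the same rate. The proof also shows that they can vanish only together, in which case the bracket is read as zero.

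*Proof of Theorem 1:* By A3 and A4, every value of the pair $(m,\boldsymbol{\lambda})$ has prior probability at least $c_n\triangleq M^{-1}2^{-M\epsilon_n n}$. Fix $x$ with $p(x|Y)>0$, and let $i$ be the AB decision. Maximizing (1.1) one coordinate at a time gives, for every $j$,

$$\max_{\boldsymbol{\lambda}}\,p(x,Y|\boldsymbol{\lambda},H_j)=\mu(x|y_j,H_j)\prod_{k=1}^{M}\max_{\lambda_k}\,p(y_k|\lambda_k). \tag{2.2}$$

The product does not depend on $j$, so the likelihood attains its overall maximum at a pair of the form $(i,\hat{\boldsymbol{\lambda}})$. This maximum is at least the prior average of the likelihood, which is $p(x,Y)$. Hence, by Bayes' formula,

$$p(H_i|x,Y)\ \ge\ c_n\,\frac{p(x,Y|\hat{\boldsymbol{\lambda}},H_i)}{p(x,Y)}\ \ge\ c_n. \tag{2.3}$$

If $\Omega^*$ also chooses $i$, the two rules have the same posterior error probability. If not, $\Omega^*$ errs whenever $m=i$, and so its posterior error probability is at least $c_n$. In both cases $P_{\Omega^*}(e|x,Y)\ge c_nP_{\Omega'}(e|x,Y)$. Averaging over $x$ and using the optimality of $\Omega^*$, we obtain

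$$c_nP_{\Omega'}(e|Y)\le P_{\Omega^*}(e|Y)\le P_{\Omega'}(e|Y). \tag{2.4}$$

The theorem follows because $n^{-1}\log c_n\to0$. ∎

## III. Discussion

We first indicate which steps have been removed. The proof in [1] starts from a formula for the predictive density as a ratio of two mixtures [1, eq. (1.7)]. It bounds each mixture from above and from below, and combines the four bounds into a two-sided estimate of the ratio [1, eqs. (2.7)–(2.10)]. It then defines an auxiliary cost that $\Omega'$ minimizes, compares this cost with the error probability in both directions, and chains the comparisons [1, eqs. (2.11)–(2.13)].

The present proof uses neither the ratio formula, nor the two-sided estimates, nor the auxiliary cost. Its only estimate of a likelihood is that a maximum is at least an average. This is applied once, to the source chosen by the AB rule. For all the other sources together, it is enough that their posterior probability is at most one.

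The bound on the bracket in Theorem 1 given by (2.4) is $M\epsilon_n+n^{-1}\log M$, whereas the proof in [1] gives $2\epsilon_n$ [1, eq. (2.14)]. The difference is immaterial to the theorem. The sharper bound can nevertheless be recovered, again without an auxiliary cost, by applying the same idea to just the two sources on which the rules disagree.

*Proposition 1:* If A3 and A4 hold, then for all $n$, $M$, and $Y$ with $p(Y)>0$

$$P_{\Omega'}(e|Y)\le 2^{2\epsilon_n n}P_{\Omega^*}(e|Y).$$

*Proof of Proposition 1:* Let $K\triangleq2^{2\epsilon_n n}\ge1$. By (1.2), it suffices to compare the posterior error probabilities at an $x$ with $p(x|Y)>0$ for which $\Omega'$ chooses $i$ and $\Omega^*$ chooses $j\ne i$. For $k\in\{i,j\}$ put

$$L_k(\lambda_i,\lambda_j)\triangleq p(x|\lambda_k,H_k)\,p(y_i|\lambda_i)\,p(y_j|\lambda_j).$$

Clearing denominators in $\mu(x|y_j,H_j)\le\mu(x|y_i,H_i)$ gives $\max L_j\le\max L_i$. Every value of $(\lambda_i,\lambda_j)$ has prior probability at least $1/K$, so the prior expectations satisfy

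$$E\{L_j\}\le\max L_j\le\max L_i\le K\,E\{L_i\}. \tag{3.1}$$

Multiplying by $\prod_{l\ne i,j}p(y_l)/[Mp(x,Y)]$ yields $p(H_j|x,Y)\le K\,p(H_i|x,Y)$. If $r$ is the posterior probability that $m\notin\{i,j\}$, then

$$P_{\Omega'}(e|x,Y)=r+p(H_j|x,Y)\le K\,[r+p(H_i|x,Y)]=K\,P_{\Omega^*}(e|x,Y), \tag{3.2}$$

as required. ∎

Since $K$ does not involve $M$, the conclusion of Theorem 1 holds even if the number of sources grows with $n$.

Finally, the prior enters the proof of Theorem 1 only through the number $c_n$. Keep the likelihood (1.1) and the definition (1.2), but let $(m,\boldsymbol{\lambda})$ have any joint prior on $\{1,\cdots,M\}\times\Lambda_n^M$ that gives every point mass at least $c_n>0$. The same proof gives (2.4), with $\Omega^*$ the Bayesian rule for that prior. Provided that $n^{-1}\log c_n\to0$, the unchanged rule (2.1) is therefore asymptotically optimal even when the sources are not equiprobable, or their parameters depend on each other and on $m$. For dependent parameters, the ratio formula from which [1] starts does not hold in general.

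## IV. Conclusions

Under the grid assumptions A3 and A4, the theorem of Merhav and Ephraim reduces to two observations. The AB decision is a component of a joint ML estimate, and an ML estimate is at least as probable after the data are seen as it was before. Consequently, at any test sequence, no rule can improve on the posterior error probability of the AB rule by more than a subexponential factor. Continuous priors, which are mentioned in [1] as an extension requiring further regularity conditions, are not part of the theorem and have not been treated here.
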